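# Hardness of Min-Max Optimization with Coupled Constraints for Objectives That Are Quasiconvex-Quasiconcave on the Feasible Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how little nonconvexity is needed to make min-max optimization hard under jointly convex constraints. Bernasconi, Castiglioni, Celli, and Farina proved PPAD-hardness for quadratic-linear objectives, where the minimizer already faces a nonconvex quadratic program. We show that hardness survives when each player's problem becomes convex after an arbitrarily mild monotone rescaling of the payoff.

Fix any $\Lambda>0$, and consider smooth objectives such that, on the feasible set, $|f|\le1$, $\exp(\Lambda f)$ is convex in $x$, and $\exp(-\Lambda f)$ is convex in $y$. Under the constraint $\|x-y\|_\infty\le\Delta$ on the $d$-dimensional cube, computing an $\epsilon$-equilibrium is PPAD-hard and needs $2^{\Omega(d)}$ first-order queries. The constants $\epsilon,\Delta>0$ depend only on $\Lambda$.

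In contrast, the problem is solvable in polynomial time if the objective is convex-concave, or if the constraints are a product. Our objectives are not quadratic, and they cannot be unless PPAD = FP. The main step is a hard variational inequality whose Jacobian is, at every point, uniformly positive on a subspace of codimension at most two.

## 1 Introduction

This paper concerns two-player zero-sum problems of the form

$$\min_x\max_y\ f(x,y)\quad\text{s.t.}\quad (x,y)\in K,$$

where $K\subseteq[0,1]^d\times[0,1]^d$ is a polytope. Each player may deviate within a *slice* of $K$, namely $K_1(y)=\{x:(x,y)\in K\}$ or $K_2(x)=\{y:(x,y)\in K\}$. A pair $(x^\star,y^\star)\in K$ is an *$\epsilon$-equilibrium* if

$$\begin{aligned}f(x^\star,y^\star)&\le f(x,y^\star)+\epsilon&&\text{for all }x\in K_1(y^\star),\\ f(x^\star,y^\star)&\ge f(x^\star,y)-\epsilon&&\text{for all }y\in K_2(x^\star).\end{aligned}$$

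It is an *$(\epsilon,\delta)$-solution* if these inequalities hold for deviations of Euclidean length at most $\delta$.

Daskalakis, Skoulakis, and Zampetakis [DSZ21] proved that finding $(\epsilon,\delta)$-solutions is PPAD-hard. Bernasconi, Castiglioni, Celli, and Farina [BCCF24] obtained the same conclusion for objectives that are quadratic in $x$ and linear in $y$. Both reductions use the band

$$K_\Delta=\{(x,y)\in[0,1]^{2d}:\|x-y\|_\infty\le\Delta\}.$$

Since convex-concave objectives are tractable on every polytope, [BCCF24] is optimal in terms of degree. It leaves room in terms of curvature. In its instances a best response of the minimizer is a nonconvex program, and only local solutions are guaranteed to exist.

Minimax theory does not stop at convex-concave functions. Sion's theorem [Sio58] needs only quasiconvexity in $x$ and quasiconcavity in $y$. We show that coupled constraints make this class hard, and that the hardness begins immediately outside the convex-concave case.

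### 1.1 Contributions and Implications

Call $f$ *$\Lambda$-convex-concave on $K$* if $\exp(\Lambda f)$ is convex on every slice $K_1(y)$ and $\exp(-\Lambda f)$ is convex on every slice $K_2(x)$. Such an $f$ is quasiconvex-quasiconcave on the slices, and exact equilibria exist. These classes shrink with $\Lambda$. Their intersection over all $\Lambda>0$ consists of the functions that are convex-concave on the slices.

**Theorem 1.1** (Informal version of Theorem 3.1). *For every $\Lambda>0$ there are constants $\epsilon,\Delta>0$ such that finding an $\epsilon$-equilibrium on $K_\Delta$ is PPAD-hard, and needs $2^{\Omega(d)}$ first-order queries, for smooth objectives that are bounded by $1$ and $\Lambda$-convex-concave on $K_\Delta$.*

| Objective | Product constraints | Jointly convex constraints |
|---|---|---|
| Nonconvex-nonconcave (local solutions) | PPAD-hard [BC26] | PPAD-hard [DSZ21] |
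| Quadratic-linear (local solutions) | $\mathrm{poly}(1/\epsilon)$ [OLR21] | PPAD-hard [BCCF24] |
| Bounded by 1 and $\Lambda$-convex-concave on $K$, any fixed $\Lambda>0$ | $\mathrm{poly}(\log(1/\epsilon))$, Proposition 3.3 | **PPAD-hard at constant $\epsilon$, Theorem 3.1** |
| Convex-concave | Easy (folklore) | Easy (folklore) |

**Coupling as the source of hardness.** For our class, a best response is a convex program, and the whole game is solvable in polynomial time on any product of polytopes inside $K$. The intractability therefore comes from the coupling.

**Strictly competitive concave games.** The losses $\exp(\Lambda f)$ and $\exp(-\Lambda f)$ describe two players who exchange a payment $f\in[-1,1]$ and have constant absolute risk aversion $\Lambda$. On $K$ they form a concave game in the sense of Rosen [Ros65], and the players rank outcomes in exactly opposite orders. Under shared linear constraints, any positive risk aversion makes such games PPAD-hard.

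**Two non-monotone directions.** Theorem 3.2 gives variational inequalities (VIs) that are hard at constant accuracy, although their Jacobian is uniformly positive on a subspace of codimension at most two at every point. The subspace moves with the point. For quadratic objectives it can be kept fixed, and this yields an approximation scheme (Proposition 3.4).

**Scope.** The curvature condition is imposed on the feasible set, which is the only place where the definition of equilibrium evaluates $f$. We do not claim that our objectives satisfy it on the whole cube. They are also neither quadratic nor claimed to be concave in $y$, so our theorem does not subsume that of [BCCF24]. We leave open whether hardness persists when the condition holds on the whole cube, or when $f$ is in addition concave in $y$.

### 1.2 Overview of Techniques

**An obstacle to direct embeddings.** The reduction of [BCCF24] embeds a vector field $F$ through $f(x,y)=\langle F(x),x-y\rangle$. Suppose that an objective is twice differentiable and $\Lambda$-convex-concave on the band. Then $\nabla^2_{xx}f$ and $-\nabla^2_{yy}f$ each have at most one negative eigenvalue. Their average is the symmetrized Jacobian of the field $\frac12(\nabla_xf-\nabla_yf)(z,z)$ induced on the diagonal. Thus only fields with at most two non-monotone directions at each point can be embedded.

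**One direction for each player.** We show that two directions can be absorbed when they are $F$ itself and the gradient of an auxiliary function $\psi$. We tilt the two players' gradients to $F+\tau\nabla\psi$ and $F-\tau\nabla\psi$. Exponentiating adds the square of the tilted gradient to each player's Hessian. A term quadratic in $x-y$ then cancels the cross term of this square for both players at once.

**Thin tubes.** We build such a field along thin tubes around smooth curves that encode an End-of-the-Line instance. Monotonicity can fail only along a tube or across its wall. We arrange that $F$ and $\nabla\psi$ detect these two directions wherever it does fail.

**Relationship with earlier reductions.** Tubes with a flow in the core and a counterflow in the wall are due to Hirsch, Papadimitriou, and Vavasis [HPV89]. Using error-correcting codes to obtain dimension-free Euclidean constants is due to Rubinstein [Rub16]. The term $\langle F,x-y\rangle$ and the coordinatewise splitting of a deviation between the players come from [BCCF24]. We also use small, fast oscillations in the spirit of Nash [Nas54]. What is new is the control of curvature, in both the field and the objective.

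### 1.3 Further Related Work

**Complexity of min-max optimization.** Another reduction for coupled constraints appears in [APSY25]. For product constraints, PPAD-hardness is now known [BC26], including for quadratics [BCCH26b, APSY26], as is an exponential query lower bound [BCCH26a]. By Proposition 3.3, these hardness results for product constraints cannot extend to our class unless PPAD = FP.

**Games close to zero-sum.** General concave games are PPAD-complete [PVZ23]. Strictly competitive bimatrix games are affinely equivalent to zero-sum games, and hence easy [ADP09]. Exact equilibria of bimatrix games of constant rank are PPAD-hard [Meh14]. There the departure from monotonicity lies in a fixed low-dimensional subspace, and the hardness relies on high precision.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $DF$ for the Jacobian of $F$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

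**Payoff function.** The one-player version of the following notion is Avriel's $r$-convexity [Avr72].

**Definition 2.1.** Let $\Lambda>0$. A function $f$ is *$\Lambda$-convex-concave on $K$* if $\exp(\Lambda f(\cdot,y))$ is convex on $K_1(y)$ for every $y$, and $\exp(-\Lambda f(x,\cdot))$ is convex on $K_2(x)$ for every $x$.

If $f$ is $C^2$ and $K$ has nonempty interior, this is equivalent to

$$\nabla^2_{xx}f+\Lambda\nabla_xf\,\nabla_xf^\top\succeq0\quad\text{and}\quad-\nabla^2_{yy}f+\Lambda\nabla_yf\,\nabla_yf^\top\succeq0\qquad\text{on }K.\tag{1}$$

Let $\widetilde\nabla f=(\nabla_xf,-\nabla_yf)$. For this class, first-order solutions are global.

**Lemma 2.2.** *Let $f$ be differentiable and $\Lambda$-convex-concave on $K$, and let $0\le\epsilon\le1/\Lambda$. If $z\in K$ satisfies $\langle\widetilde\nabla f(z),z-z'\rangle\le\epsilon/2$ for all $z'\in K$, then $z$ is an $\epsilon$-equilibrium.*

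*Proof.* Write $z=(x,y)$ and let $x'\in K_1(y)$. Convexity gives

$$\exp\big(\Lambda(f(x',y)-f(x,y))\big)\ge1+\Lambda\langle\nabla_xf(z),x'-x\rangle\ge1-\Lambda\epsilon/2\ge\exp(-\Lambda\epsilon).$$

The argument for the maximizer is symmetric. ∎

A VI with a continuous operator on a nonempty compact convex set has a solution [FP03]. Hence smooth objectives in our class have exact equilibria, and approximating one reduces to finding an approximate Brouwer fixed point.

**Function representation.** Polytopes are given by inequalities. As in [DSZ21], an objective is given by a polynomial-time machine that approximates $f$ and $\nabla f$ to any requested number of bits. Bounds on $f$ and its curvature are promises, and every instance we construct satisfies them. In the query model, an oracle returns $f$ and $\nabla f$ at any point of the cube.

**Problem 1** (End-of-the-Line). Given circuits $S,P:\{0,1\}^n\to\{0,1\}^n$ with $P(0^n)=0^n\ne S(0^n)$, find $v$ with $P(S(v))\ne v$, or $v\neq 0^n$ with $S(P(v))\ne v$.

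Draw an edge $v\to v'$ if $v\ne v'$, $S(v)=v'$, and $P(v')=v$. We may assume that $0^n$ has an outgoing edge, since otherwise it is a solution. Every other endpoint of a path with at least one edge is a solution.

## 3 Hardness of Quasiconvex-Quasiconcave Min-Max Optimization

We state the results and describe the construction here. The proofs are in the appendices.

**Theorem 3.1.** *For every $\Lambda>0$ there are constants $\epsilon,\Delta,\lambda,C>0$, with $\lambda^2<2\epsilon/C$, such that the following holds. Consider $C^2$ functions $f$ on $[0,1]^{2d}$ that are $(C/\sqrt d)$-Lipschitz and $(C/d)$-smooth, and that on $K_\Delta$ take values in $[-1,1]$ and are $\Lambda$-convex-concave.*

1. *Finding an $(\epsilon,\lambda\sqrt d)$-solution on $K_\Delta$ is PPAD-hard.*
2. *For infinitely many $d$, every randomized algorithm that finds such a solution with probability at least $2/3$ makes $2^{\Omega(d)}$ queries in the worst case.*

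*In particular, both conclusions hold for $\epsilon$-equilibria.*

**Regime of the hardness result.** With $\delta=\lambda\sqrt d$ and $L=C/d$, the condition on $\lambda$ reads $\delta<\sqrt{2\epsilon/L}$. The instances therefore lie in the local regime of [DSZ21, BCCF24].

**A hard variational inequality.** The reduction passes through the following result, stated on the cube $Z=[-12/\sqrt d,12/\sqrt d]^d$.

**Theorem 3.2.** *There are absolute constants $\alpha,\Lambda_0,C_0>0$ such that every End-of-the-Line instance on $n$ bits, for which $0^n$ is not a solution, defines a dimension $d=\Theta(n)$, a $C^3$ vector field $F$, and a $C^3$ function $\psi$ on a neighborhood of $Z$ with the following properties.*

1. *On $Z$, the maps $F,\psi$ and their derivatives up to order three have norm at most $C_0$. At any point these quantities are determined by $O(1)$ adaptive calls to $S$ and $P$, and they can be approximated to any number of bits in polynomial time.*
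2. *For all $z\in Z$ and all unit vectors $w$,*
$$\langle w,DF(z)w\rangle+\Lambda_0\big(\langle F(z),w\rangle^2+\langle\nabla\psi(z),w\rangle^2\big)\ge\tfrac12.\tag{2}$$
3. *If $z\in Z$ satisfies $\langle F(z),z-z'\rangle<\alpha$ for all $z'\in Z$, then a solution of the instance can be recovered from $z$ in polynomial time, with $O(1)$ calls to $S$ and $P$.*

**Limits of the hardness result.** Theorem 3.1 has no analogue for $\Lambda=0$. In that case (1) says that $\widetilde\nabla f$ is monotone on $K$, and the extragradient method applies [FP03]. The next two propositions show that we can neither drop the coupling nor take $f$ quadratic.

**Proposition 3.3.** *Fix $\Lambda>0$. Let $K=X\times Y$ be a nonempty product of polytopes, on which $f$ is $G$-Lipschitz, bounded by $1$, and $\Lambda$-convex-concave. An $\epsilon$-equilibrium can be found in time polynomial in the input size, $\log(2+G)$, and $\log(1/\epsilon)$.*

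**Proposition 3.4.** *Fix $\Lambda>0$. Let $K$ be a polytope with nonempty interior. Let $f$ be a quadratic polynomial that is $G$-Lipschitz on the cube and $\Lambda$-convex-concave on $K$. An $\epsilon$-equilibrium can be found in time polynomial in the input size, $G$, and $1/\epsilon$.*

### 3.1 High-level Idea of the Proof: From Tubes to Exponential Convexity

Away from the curves we set $F(z)=z$. Near them we add a strong radial field and a push along the curve. To obtain (2), we need $DF$ to be positive on vectors that are nearly orthogonal to both $F$ and $\nabla\psi$.

**The wall.** Where the added field is switched off, the radial direction is non-monotone. There we let $\psi$ be the distance to the curve. Bending also makes the tangent direction non-monotone. We make the push so much larger than the radial field that $F$ detects the tangent whenever this effect matters.

**The core.** The push must reverse between the wall and the core, so it vanishes somewhere. At those points $F$ no longer detects the tangent. We would like $\psi$ to increase steadily along the curve, but $\psi$ is bounded and the curve may be closed or exponentially long.

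**Oscillations.** We instead take $\psi=\cos(\pi\omega s)$ in the core, where $s$ is the curve parameter. We also add a small multiple of $\sin(2\pi\omega s)$ to the push. This term has a large positive derivative exactly where $\nabla\psi$ is small. In Appendix B the same device makes the range of $\psi$ arbitrarily small, which gives the theorem for every $\Lambda>0$.

# Appendix

## A Proof of Theorem 3.2

In this appendix, $c$, $C$, and the constants in $O(\cdot)$ are absolute. They do not depend on the instance or on the parameters $r,A,\omega,\eta$ introduced below.

### A.1 Construction of the Curves

**States and nodes.** A *state* is a pair $(v,p)$, where $v$ is a non-isolated vertex and $p\in\{-1,+1\}$ is its *label*. The successor of a state is defined as follows.

- From $(v,-1)$, move to $(v',-1)$ if $v\to v'$, and to $(v,+1)$ if $v$ has no outgoing edge.
- From $(v,+1)$, move to $(v',+1)$ if $v'\to v$, and to $(v,-1)$ if $v$ has no incoming edge.

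This is a permutation of the states: it runs forward along each path and then back. Replace each state $a$ by eight consecutive *nodes* $(a,0),\dots,(a,7)$, and cut the link from $(0^n,+1)$ to $(0^n,-1)$.

The nodes now form cycles and one path. Number the nodes of the path $0,\dots,J$. Number each cycle periodically by the integers, so that node $(a,i)$ has index $i$ modulo $8$. The path starts with label $-1$ and ends with label $+1$. If two consecutive nodes have different labels, they belong to the same vertex, and that vertex is a solution.

**Encoding.** There are binary codes of constant rate that can be encoded, and decoded from a constant fraction of errors, in polynomial time [Jus72]. Use one to assign each state $a$ a unit vector $E(a)\in\{\pm m^{-1/2}\}^m$, where $m=\Theta(n)$. By padding, take $m$ to be a perfect square. Distinct codewords are at distance at least $c$.

Let $d=9m$. Split the coordinates into blocks $0,\dots,7$ and a *height block*, each of size $m$. Let $\mathbf e$ be the unit vector equal to $m^{-1/2}$ on the height block and zero elsewhere. If node $j$ is $(a,i)$, let $\mathbf c_j$ equal $E(a)$ on block $i$ and zero elsewhere. Note that $Z=[-4/\sqrt m,4/\sqrt m]^d$ and that $\|z\|\le12$ on $Z$.

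**Curves.** Write $u_+=\max(u,0)$, and define the $C^5$ functions

$$\beta(u)=(1-u^2/4)_+^6,\qquad q(u)=\tfrac12(u_+/4)^6.$$

For each cycle and for the path, define

$$\gamma(s)=h(s)\,\mathbf e+\sum_j\beta(s-j)\,\mathbf c_j,\qquad s\in\mathbb R.$$

On cycles the height is $h=1$. On the path it is $h(s)=1-q(2-s)+q(s-J+2)$. Let $\Gamma$ be the union of the curves. At any $s$, at most one node contributes to each block.

Call a point of the path *straight* if $s\le-2$ or $s\ge J+2$. Call all other points of $\Gamma$ *curved*. We use three facts.

- The straight points form the rays $\{h\mathbf e:h\le1/2\}$ and $\{h\mathbf e:h\ge3/2\}$. In particular, $0\in\Gamma$.
- Curved points have $h\in[1/2,3/2]$ and $\|\gamma\|_\infty\le3/(2\sqrt m)$.
- We have $h'\ge0$ everywhere.

Let $\rho(z)$ be the distance from $z$ to $\Gamma$.

**Lemma A.1.** *There is an absolute $r_0>0$ such that every $z$ with $\|z\|<13$ and $\rho(z)<r_0$ has a unique nearest point $\gamma(s)$ on $\Gamma$. Put $\nu=z-\gamma(s)$ and $t=\gamma'(s)/\|\gamma'(s)\|$, so that $\nu\perp t$. Locally, $s,\nu,t$ are $C^3$ functions of $z$, with derivatives of orders one to three bounded by $C$. Moreover,*

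$$\nabla s=\sigma t,\qquad D\nu=I-(1+O(\rho))\,tt^\top,\qquad Dt=k\,t^\top,\tag{3}$$

*where $c\le\sigma\le C$, $k\perp t$, and $\|k\|\le C$.*

*Given any $z$, we can list in polynomial time, with $O(1)$ calls to $S$ and $P$, a constant number of arcs of $\Gamma$ that contain the nearest point whenever $\rho(z)<r_0$.*

*Proof.* We only consider the part of $\Gamma$ of norm at most $15$. There the first five derivatives of $\gamma$ are bounded by $C$. Call the portions $s\le3/2$ and $s\ge J-3/2$ of the path its *ends*.

▷ ***Speed.*** On the ends, $\|\gamma'\|\ge h'\ge q'(1/2)>0$. Elsewhere some node satisfies $1/2\le|s-j|\le3/2$, and its block gives $\|\gamma'\|\ge|\beta'(s-j)|\ge c$.

▷ ***Separation.*** We claim that for every $\theta>0$ there is a $\theta'>0$, independent of the instance, such that points of $\Gamma$ at distance at most $\theta'$ lie on the same curve, at parameters within $\theta$.

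Suppose one point is on the path with $s\le3/2$. Its height is at most $1-q(1/2)$, so for small $\theta'$ the other has height at most $1-q(1/4)$. Both then lie on the path with $s\le7/4$, where $h'\ge q'(1/4)>0$. The claim follows, and the other end is symmetric.

Now suppose neither point is on an end. The eight block norms of $\gamma(s)$ are then a fixed continuous function of $s$ modulo $8$. This function is injective on $\mathbb R/8\mathbb Z$: a largest entry identifies a nearest index $j$ and $|s-j|$, and comparing entries $j-1$ and $j+1$ gives the sign of $s-j$. By compactness, the two parameters are close modulo $8$.

In the block of a node nearest to the first parameter, both points are multiples of codewords, with nearly equal coefficients exceeding $1/2$. For small $\theta'$ the codewords must agree. A codeword and a block identify a node, which proves the claim.

▷ ***Projection.*** Choose $\theta$ small, and then $r_0\le\theta'/2$ small. All points of $\Gamma$ within $r_0$ of $z$ lie in one parameter window of length $2\theta$. On this window $\|z-\gamma\|\le r_0+C\theta$, so

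$$\frac{d^2}{ds^2}\,\tfrac12\|z-\gamma\|^2=\|\gamma'\|^2-\langle z-\gamma,\gamma''\rangle\ge c.$$

The nearest point is therefore unique, and it solves $\langle z-\gamma(s),\gamma'(s)\rangle=0$. The implicit function theorem gives

$$\nabla s=\frac{\gamma'}{\|\gamma'\|^2-\langle\nu,\gamma''\rangle}.$$

Together with $D\nu=I-\gamma'\nabla s^\top$ and $Dt=\frac{dt}{ds}\nabla s^\top$, this proves (3). The denominator is bounded below, so differentiating twice more gives the remaining bounds.

▷ ***Decoding.*** Suppose the nearest point is not on an end, and let $j$ be a node with $|s-j|\le1/2$. The entries of $\gamma(s)$ in its block have absolute value at least $1/(2\sqrt m)$. Hence the signs of $z$ in that block differ from the codeword in at most $4r_0^2m$ places. For small $r_0$, decoding recovers the node.

We therefore decode all eight blocks and discard outputs that are not states. We list the arc $[j-1,j+1]$ for each remaining node, together with the two ends. Each arc, with its labels and its parameter modulo $8$, is determined by $O(1)$ calls. ∎

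### A.2 Construction of the Field

Fix a nonincreasing, piecewise polynomial $C^3$ function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Interpolate the node labels $p_j$ by

$$p(s)=\chi(s-j)\,p_j+(1-\chi(s-j))\,p_{j+1}\qquad\text{for }s\in[j,j+1].$$

On the path, set $p=-1$ for $s\le0$ and $p=1$ for $s\ge J$. If $|p(s)|<1$, the two nodes adjacent to $s$ belong to a solution.

We choose four absolute constants, in this order: a small $r<r_0/6$, a large $A$, a large integer $\omega\ge A$, and a small $\eta>0$. Put

$$M=r^{-2},\qquad B=r^{-3/2},\qquad\chi_i=\chi(\rho/r-i).$$

Thus $\chi_i=1$ for $\rho\le ir$, and $\chi_i=0$ for $\rho\ge(i+1)r$. For $\rho\le6r$, define

$$\begin{aligned}b&=B\big(1+\chi_1\,(p(s)-1)\big)+\chi_2\,\frac A\omega\sin(2\pi\omega s),\\ F(z)&=z+\chi_4\,(M\nu+b\,t),\\ \psi(z)&=\chi_3\cos(\pi\omega s)+(1-\chi_3)\,\chi_5\,\rho.\end{aligned}$$

For $\rho\ge6r$, set $F(z)=z$ and $\psi(z)=0$. The trigonometric terms depend only on $s$ modulo $2$, so they are well defined on cycles. Note that $|b|\le B+1$.

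Property 1 follows from Lemma A.1. The distance $\rho$ enters the formulas only where $\rho\ge r$, and there it is $C^3$ with derivatives bounded in terms of $r$. On each listed arc, the squared distance to $z$ is a piecewise polynomial of fixed degree in $s$. Its minimizer can therefore be approximated in polynomial time.

### A.3 Positivity Outside Two Directions

**Lemma A.2.** *Let $z\in Z$ and $\|w\|=1$. If $|\langle F(z),w\rangle|\le\eta$ and $|\langle\nabla\psi(z),w\rangle|\le\eta$, then $Q:=\langle w,DF(z)w\rangle\ge1/2$.*

Property 2 follows with $\Lambda_0=(C_0+1)/\eta^2$. Indeed, if either inner product exceeds $\eta$ in absolute value, the added term in (2) is at least $C_0+1$.

*Proof.* If $\rho\ge5r$, then $Q=1$. Otherwise write $w=w_t\,t+w_\perp$ with $w_\perp\perp t$. By (3) and the identities $Mr=B^2/M=1/r$,

$$M\langle w,D\nu\,w\rangle\ge M\|w_\perp\|^2-\frac Cr w_t^2,\qquad |b\,\langle w,Dt\,w\rangle|\le CB\|w_\perp\||w_t|\le\frac M2\|w_\perp\|^2+\frac Crw_t^2.$$

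Differentiating $F$ therefore gives

$$Q\ge1+\chi_4\Big(\frac M2\|w_\perp\|^2-\frac Crw_t^2+\langle\nabla b,w\rangle w_t\Big)+\langle\nabla\chi_4,w\rangle\langle M\nu+bt,w\rangle.\tag{4}$$

For $\rho\le4r$, we have $\chi_4=1$ and the last term vanishes. We distinguish four cases.

▷ ***Case 1: $\rho\le3r$ and $\cos(2\pi\omega s)<1/2$.*** Here $\nabla\psi=-\pi\omega\sigma\sin(\pi\omega s)\,t$ and $|\sin(\pi\omega s)|>1/2$. Hence $|w_t|\le C\eta$. Every possibly negative term in (4) has a factor $w_t$, so $Q\ge1/2$ for small $\eta$.

▷ ***Case 2: $\rho\le2r$ and $\cos(2\pi\omega s)\ge1/2$.*** Here $\nabla b=2\pi A\sigma\cos(2\pi\omega s)\,t+v$, where $\|v\|\le CB/r$. Since $\|v\||w_t|\le\frac14+\|v\|^2w_t^2$,

$$Q\ge\frac34+\Big(\pi A\sigma-\frac Cr-\|v\|^2\Big)w_t^2.$$

The coefficient of $w_t^2$ is nonnegative once $A$ is large in terms of $r$.

▷ ***Case 3: $2r\le\rho\le4r$, outside Case 1.*** Here $\chi_1=0$ and $\chi_2\cos(2\pi\omega s)\ge0$. Consequently, for large $\omega$,

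$$\langle\nabla b,w\rangle w_t\ge-\frac{CA}{\omega r}\ge-\frac14.$$

Also $b\ge B/2$, and $\langle F,w\rangle=\langle z,w\rangle+M\langle\nu,w_\perp\rangle+bw_t$. Therefore

$$|w_t|\le\frac2B\big(13+4Mr\|w_\perp\|\big),\qquad\text{so}\qquad\frac{w_t^2}r=O\big(r^2+\|w_\perp\|^2\big).$$

For small $r$, this gives $\frac Crw_t^2\le\frac14+\frac M2\|w_\perp\|^2$. Hence $Q\ge1/2$.

▷ ***Case 4: $4r\le\rho\le5r$.*** Here $b=B$, $\nabla b=0$, and $\nabla\psi=\nabla\rho=\nu/\rho$. Thus $|\langle\nabla\rho,w\rangle|\le\eta$, and the last term in (4) is at least $-1/4$ for small $\eta$. The bound on $\langle F,w\rangle$ gives

$$\chi_4B|w_t|\le12+\eta+M\rho\eta\le13.$$

It follows that $\chi_4\frac Crw_t^2\le\frac{13C}{rB}=13C\sqrt r\le\frac14$. Again $Q\ge1/2$. ∎

### A.4 From a Solution of the VI to a Solution of End-of-the-Line

**Lemma A.3.** *Let $z\in Z$. Either $\rho\le r$ and $|p(s)|<1$, or some $z'\in Z$ satisfies $\langle F(z),z-z'\rangle\ge r^2$.*

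In the first alternative, one of the vertices decoded in Lemma A.1 is a solution. So the lemma proves Property 3 with $\alpha=r^2$.

*Proof.* Assume that the first alternative fails. If $\rho\ge5r$, take $z'=0$. Since $0\in\Gamma$, we get $\langle F(z),z\rangle=\|z\|^2\ge25r^2$.

Now let $\rho<5r$, and write $\gamma=\gamma(s)$. We first identify some points of $Z$.

- If $\gamma$ is curved, then $\gamma$, $\gamma\pm t$, and $\gamma-\mathbf e$ lie in $Z$. This uses $\|t\|_\infty\le m^{-1/2}$, which holds because $t$ is a unit vector whose entries have constant absolute value on each block.
- If $\gamma$ is straight, then $t=\mathbf e$ and $\gamma=h\mathbf e$ with $h=\langle z,\mathbf e\rangle\in[-4,4]$. So $\gamma\in Z$.

The test point $z'=\gamma-\operatorname{sign}(b)\,t$ satisfies

$$\langle F(z),z-z'\rangle=\langle z,\nu+\operatorname{sign}(b)t\rangle+\chi_4(M\rho^2+|b|)\ge\chi_4|b|-24.\tag{5}$$

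▷ ***Case 1: $\rho\le r$.*** Then $|p(s)|=1$, $|b|\ge B-1$, and $b$ has the sign of $p(s)$. So (5) is at least $1$. The test point lies in $Z$ even if $\gamma$ is straight: it is $(h+1)\mathbf e$ on the ray $h\le1/2$, and $(h-1)\mathbf e$ on the ray $h\ge3/2$.

▷ ***Case 2: $\rho\ge r$ and $\gamma$ is straight.*** Take $z'=\gamma$. Then $\langle F(z),\nu\rangle=(1+\chi_4M)\rho^2\ge r^2$.

▷ ***Case 3: $r\le\rho\le4r$ and $\gamma$ is curved.*** Take $z'=\gamma$. Then $\langle F(z),\nu\rangle\ge M\rho^2-12\rho\ge1-48r\ge1/2$.

▷ ***Case 4: $4r\le\rho<5r$ and $\gamma$ is curved.*** Here $b=B$. If $\chi_4B\ge25$, use (5). Otherwise $\chi_4M\rho\le125\sqrt r$, and we take $z'=\gamma-\mathbf e$. Since $\langle t,\mathbf e\rangle\ge0$ and $h\ge1/2$,

$$\langle F(z),\nu+\mathbf e\rangle\ge\langle z,\mathbf e\rangle-12\rho-\chi_4M\rho\ge\tfrac12-65r-125\sqrt r\ge\tfrac14.\qquad∎$$

This completes the proof of Theorem 3.2.

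## B Proof of Theorem 3.1

We work on $Z\times Z$, which is the image of the unit cube under a translation and a scaling by $24/\sqrt d$. The band becomes

$$K=\{(x,y)\in Z\times Z:\|x-y\|_\infty\le24\Delta/\sqrt d\}.$$

On $K$ we have $\|x-y\|\le24\Delta$.

Take $F$ and $\psi$ from Theorem 3.2. Since the classes grow with $\Lambda$, we may assume that $\Lambda$ is rational. Fix $\tau\in(0,1]$ with $\tau C_0\le\alpha/600$, and set $\Lambda_1=2\Lambda_0/\tau^2$. We then choose a large $N$, a small $\Delta$, and a small $\lambda\le\Delta$, in this order and depending only on $\Lambda$. Constants in $O_N(\cdot)$ may depend on $N$, but not on the instance.

**Shrinking the auxiliary function.** Define

$$\bar\psi=\frac1N\cos(N\psi),\qquad\bar F=F+\frac{\Lambda_0}{2N}\sin(2N\psi)\,\nabla\psi.$$

Then $|\bar\psi|\le1/N$, $\|\nabla\bar\psi\|\le C_0$, and $\|\bar F-F\|=O(1/N)$. For a unit vector $w$, the identity $\cos2\theta+2\sin^2\theta=1$ gives

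$$\langle w,D\bar Fw\rangle+2\Lambda_0\langle\nabla\bar\psi,w\rangle^2=\langle w,DFw\rangle+\Lambda_0\langle\nabla\psi,w\rangle^2+O(1/N).$$

Write $a_1=\langle\bar F,w\rangle$ and $a_2=\langle\nabla\bar\psi,w\rangle$. For large $N$, inequality (2) implies

$$\langle w,D\bar Fw\rangle+2\Lambda_0(a_1^2+a_2^2)\ge\tfrac13.\tag{6}$$

**Objective function.** With $z=(x+y)/2$ and $u=x-y$, let

$$f_0(x,y)=\langle\bar F(z),u\rangle+\tau\big(4\bar\psi(z)-\bar\psi(x)-\bar\psi(y)\big)-\Lambda_1\tau\,\langle\bar F(z),u\rangle\langle\nabla\bar\psi(z),u\rangle,$$

and set $f=(\Lambda_1/\Lambda)f_0$.

The first two derivatives of $f_0$ are $O_N(1)$ on $Z\times Z$. After rescaling to the unit cube, $f$ is therefore $(C/\sqrt d)$-Lipschitz and $(C/d)$-smooth, with $C$ independent of $\Delta$ and $\lambda$. By Property 1, $f$ and $\nabla f$ can be approximated in polynomial time, and their values at a point are determined by $O(1)$ calls to $S$ and $P$.

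**Lemma B.1.** *For large $N$ and small $\Delta$, the function $f$ is $\Lambda$-convex-concave on $K$. Moreover, on $K$ we have $|f|\le1$ and*

$$\|\nabla_xf_0-F(z)\|\le\frac\alpha{200},\qquad\|\nabla_yf_0+F(z)\|\le\frac\alpha{200}.\tag{7}$$

*Proof.* At a diagonal point $(z,z)$,

$$f_0=2\tau\bar\psi,\qquad\nabla_xf_0=\bar F+\tau\nabla\bar\psi,\qquad\nabla_yf_0=-\bar F+\tau\nabla\bar\psi.$$

At such a point, the middle term of $f_0$ contributes nothing to $\nabla^2_{xx}f_0$ or $\nabla^2_{yy}f_0$. So for a unit vector $w$,

$$\langle w,\nabla^2_{xx}f_0\,w\rangle=\langle w,D\bar Fw\rangle-2\Lambda_1\tau a_1a_2,\qquad-\langle w,\nabla^2_{yy}f_0\,w\rangle=\langle w,D\bar Fw\rangle+2\Lambda_1\tau a_1a_2.$$

Add $\Lambda_1\langle\nabla_xf_0,w\rangle^2=\Lambda_1(a_1+\tau a_2)^2$ to the first expression. Add $\Lambda_1\langle\nabla_yf_0,w\rangle^2=\Lambda_1(a_1-\tau a_2)^2$ to the second. In both cases the cross terms cancel, and (6) shows that the result is

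$$\langle w,D\bar Fw\rangle+\Lambda_1a_1^2+\Lambda_1\tau^2a_2^2\ge\tfrac13.$$

Now let $(x,y)\in K$. The values of $f_0$, $\nabla f_0$, and $\nabla^2f_0$ at $(x,y)$ differ from those at $(z,z)$ by $O_N(\Delta)$. For the middle term, this follows from its bounded third derivatives. The other two terms are polynomials in $u$ whose coefficients are $C^2$ functions of $z$ with bounded derivatives.

For small $\Delta$, condition (1) therefore holds on $K$ for $f_0$ with parameter $\Lambda_1$. Since $\Lambda f=\Lambda_1f_0$, the function $f$ is $\Lambda$-convex-concave on $K$. The same comparison gives

$$|f|\le\frac{\Lambda_1}\Lambda\Big(\frac{2\tau}N+O_N(\Delta)\Big)\le1.$$

It also bounds each error in (7) by $\tau C_0+O(1/N)+O_N(\Delta)\le\alpha/200$. ∎

**From min-max to the VI.** Set $\epsilon=\Lambda_1\alpha\lambda/(5\Lambda)$. For small $\lambda$ we have $\lambda^2<2\epsilon/C$.

Let $(x,y)\in K$ correspond to an $(\epsilon,\lambda\sqrt d)$-solution in the unit cube. In the present coordinates, no feasible deviation of length at most $24\lambda$ gains more than $\epsilon$. Suppose, for contradiction, that the midpoint $z$ satisfies $\langle F(z),z-z'\rangle\ge\alpha$ for some $z'\in Z$.

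Following [BCCF24], assign each coordinate $i$ to the player who is farther from $z'_i$, breaking ties arbitrarily. That player moves a fraction $\lambda$ of the way to $z'_i$. Let $\xi$ and $\zeta$ be the resulting displacements of $x$ and $y$. Each has length at most $24\lambda$.

Both deviations are feasible. They stay in $Z$ by convexity in each coordinate. If coordinate $i$ is assigned to $x$, then $\xi_i(x_i-y_i)\le0$, and both $|\xi_i|$ and $|x_i-y_i|$ are at most $24\Delta/\sqrt d$. So $|x_i+\xi_i-y_i|$ obeys the same bound. The argument for $y$ is identical.

We have $\xi+\zeta=\lambda(z'-\hat z)$, where $\hat z_i\in\{x_i,y_i\}$. In particular, $\|\hat z-z\|\le12\Delta$. By (7) and smoothness, the two players' gains in $f_0$ sum to

$$\begin{aligned}f_0(x,y+\zeta)-f_0(x+\xi,y)&\ge-\langle F(z),\xi+\zeta\rangle-\tfrac{48}{200}\alpha\lambda-O_N(\lambda^2)\\&\ge\lambda\big(\alpha-12C_0\Delta-0.24\,\alpha-O_N(\Delta)\big)\ \ge\ \frac{\alpha\lambda}2.\end{aligned}$$

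One player thus gains at least $\Lambda_1\alpha\lambda/(4\Lambda)>\epsilon$ in $f$, a contradiction. By Property 3, the midpoint $z$ yields a solution of End-of-the-Line. This proves the first part of the theorem.

**Query lower bound.** An algorithm making $T$ queries to $(f,\nabla f)$ gives an algorithm for End-of-the-Line with $O(T+1)$ calls. We recall the standard lower bound for the latter.

Let the graph be a uniformly random simple path from $0^n$ with $\ell=\lceil2^{n/3}\rceil$ edges, and let all other vertices be isolated. Consider an algorithm making at most $\ell/2$ calls. Until its first lucky hit, each call at a vertex not yet revealed lands on the path with probability $O(\ell/2^n)$. With probability $1-o(1)$, the algorithm therefore sees only the first half of the path and fails to name its endpoint.

Hence $T=\Omega(2^{n/3})=2^{\Omega(d)}$. ∎

## C Omitted Proofs for the Tractable Cases

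### C.1 Proof of Proposition 3.3

We use two classical results.

- Sion's theorem [Sio58]: if $X,Y$ are nonempty, compact, and convex, and $f$ is continuous, quasiconvex in $x$, and quasiconcave in $y$, then $\min_x\max_yf=\max_y\min_xf$. Call this value $v^\star$.
- A Lipschitz convex function on a rational polytope, given by approximate evaluations, can be minimized in time polynomial in the input size and in the logarithms of the Lipschitz constant and the inverse accuracy [GLS88, Section 4.3].

Consider

$$\Phi(x)=\max_{y\in Y}\exp(\Lambda f(x,y))=\Big(\min_{y\in Y}\exp(-\Lambda f(x,y))\Big)^{-1}.$$

The first expression shows that $\Phi$ is convex and Lipschitz on $X$. The second shows that it can be evaluated by convex minimization. Minimizing $\Phi$ gives $\hat x\in X$ with $\max_yf(\hat x,y)\le v^\star+\epsilon/2$.

Symmetrically, we find $\hat y\in Y$ with $\min_xf(x,\hat y)\ge v^\star-\epsilon/2$. At $(\hat x,\hat y)$ the two players' best gains are nonnegative and sum to at most $\epsilon$. ∎

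### C.2 Proof of Proposition 3.4

We may assume that $\epsilon\le1/\Lambda$. Pick a rational point $z_0\in K$. Let $U$ be the $2d\times2$ matrix with columns $(\nabla_xf(z_0),0)$ and $(0,\nabla_yf(z_0))$, so that $\|U\|\le G$. The Hessian of $f$ is constant, so (1) at $z_0$ shows that $z\mapsto\widetilde\nabla f(z)+\Lambda UU^\top z$ is monotone.

Let $\mu=\epsilon/(16d)$. For $a\in\mathbb R^2$, let $z(a)$ solve the VI on $K$ with the $\mu$-strongly monotone operator

$$z\mapsto\widetilde\nabla f(z)+\Lambda U(U^\top z-a)+\mu z.$$

The map $a\mapsto z(a)$ is $(\Lambda G/\mu)$-Lipschitz. By Brouwer's theorem, some $a^\star$ with $\|a^\star\|\le G\sqrt{2d}$ satisfies $U^\top z(a^\star)=a^\star$. At $z(a^\star)$, the gap

$$\operatorname{gap}(z)=\max_{z'\in K}\langle\widetilde\nabla f(z),z-z'\rangle$$

is at most $2d\mu=\epsilon/8$.

The entries of the Hessian are at most $2G$ in absolute value, so the gap has a polynomial Lipschitz constant. Cover the disc $\|a\|\le G\sqrt{2d}$ by a grid of sufficiently small inverse-polynomial mesh. At each grid point, approximate $z(a)$ by the projection method for strongly monotone VIs [FP03], and compute the gap by linear programming.

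This takes polynomial time. The grid point nearest to $a^\star$ gives a feasible point with gap at most $\epsilon/2$, which is an $\epsilon$-equilibrium by Lemma 2.2. ∎
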